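# A DIRECT PROOF OF NECESSARY CONDITIONS FOR MULTIOBJECTIVE PROBLEMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Mordukhovich's qualified necessary conditions for multiobjective problems with almost transitive preferences in Asplund spaces. Both abstract and equilibrium constraints are treated, under the original qualification and normal compactness assumptions. Earlier proofs rest on extremal principles and the fuzzy sum rule, and through them on smooth renorming, a smooth variational principle, and separable reduction of subdifferentials. We replace this foundation by one elementary perturbation lemma. Its proof takes a minimal convex function and lowers it at a point of Fréchet differentiability. No result of generalized differential calculus is assumed.

**Key words.** multiobjective optimization – preference relations – equilibrium constraints – Asplund spaces – convex perturbations – necessary optimality conditions

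**Mathematics Subject Classification:** 90C29, 49J52, 49J53, 46B20

## 1 Introduction

This paper deals with the multiobjective problem

$$\text{minimize } f(x,y)\ \text{ with respect to }\prec\ \text{ subject to } y\in S(x),\tag{1.1}$$

where $f\colon X\times Y\to Z$ and $S\colon X\rightrightarrows Y$ act between Asplund spaces and $\prec$ is a preference on $Z$. It is called a *multiobjective optimization problem with equilibrium constraints* (MOPEC) when $S$ is the solution map of a generalized equation of Robinson's type [16]:

$$S(x)=\{y\in Y\mid 0\in q(x,y)+Q(x,y)\}.\tag{1.2}$$

The main theorem of Mordukhovich's paper [11, Theorem 3.2] provides, under qualification and normal compactness assumptions, a nonzero multiplier for (1.1). Together with its version for (1.2), given in [11, Theorem 3.4], it is the source of the other results there.

The proof in [11] invokes the extended extremal principle of Mordukhovich, Treiman and Zhu [14], which builds on the extremal principle in Asplund spaces [12]. Zheng and Ng [17] isolated the underlying statements about disjoint sets. The most economical treatment known to us is that of Cuong, Kruger and Thao [2, 3]; see also [4]. All these arguments combine Ekeland's principle with Fabian's fuzzy sum rule [9], which carries the infinite-dimensional difficulty. That rule is proved in three stages:

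1. A space with separable dual is given a Fréchet smooth norm.
2. The Borwein–Preiss principle [1] is applied in that space.
3. The result is transferred to general Asplund spaces by separable reduction of Fréchet subdifferentials.

Cúth and Fabian [5] simplified the last stage by means of a structure theorem on rich families of subspaces.

Our goal is a complete proof that needs none of these stages. They are replaced by Lemma 3.1, which is proved in about a page from the differentiability of convex functions. We have not found this argument in the literature, and it is where the simplification lies. The later steps are short forms of known arguments, credited where they occur. We also obtain the MOPEC theorem from the same separation lemma as the main theorem, which removes the coderivative estimate for solution maps and the normal compactness calculus used in [11].

The paper has three further sections. Section 2 collects the definitions and the classical facts we use. Section 3 proves the perturbation lemma and its consequences. Section 4 states and proves the two optimality theorems.

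All spaces are real Banach spaces, and products carry the maximum norm. We write $\mathbb B$ for the closed unit ball, $B(x,r):=x+r\mathbb B$, and $\xrightarrow{w^*}$ for weak$^*$ convergence.

## 2 Basic Tools of Variational Analysis

A Banach space $E$ is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. Equivalently, its separable subspaces have separable duals [15, Theorem 2.34]. Finite products of Asplund spaces are Asplund, and bounded sequences in the dual of an Asplund space have weak$^*$ convergent subsequences [7, Chapter XIII].

Apart from these facts and first-course functional analysis, we use only *Ekeland's principle* [8]: if $\psi\colon E\to(-\infty,\infty]$ is lower semicontinuous (l.s.c.) and bounded below, $\psi(x_0)<\infty$, and $\varepsilon>0$, then there is a point $x$ that minimizes $\psi+\varepsilon\|\cdot-x\|$ and satisfies $\psi(x)+\varepsilon\|x-x_0\|\le\psi(x_0)$.

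The following constructions are those of [10, 11]. The *Fréchet subdifferential* of $\varphi$ at a point $x$ where it is finite is

$$\widehat\partial\varphi(x):=\Big\{x^*\in E^*\ \Big|\ \liminf_{v\to0}\frac{\varphi(x+v)-\varphi(x)-\langle x^*,v\rangle}{\|v\|}\ge0\Big\}.$$

For the indicator function of a set $\Omega$ it is the *Fréchet normal cone* $\widehat N(x;\Omega)$, which is empty if $x\notin\Omega$. The limiting objects consist of all weak$^*$ limits of sequences $x_k^*$ chosen as follows:

- for the *subdifferential* $\partial\varphi(\bar x)$, take $x_k^*\in\widehat\partial\varphi(x_k)$ with $x_k\to\bar x$ and $\varphi(x_k)\to\varphi(\bar x)$;
- for the *normal cone* $N(\bar x;\Omega)$, take $x_k^*\in\widehat N(x_k;\Omega)$ with $x_k\to\bar x$;
- for the *extended normal cone* $N_+(\bar x;\Omega(\bar z))$ to a moving set, take $x_k^*\in\widehat N(x_k;\Omega(z_k))$ with $(z_k,x_k)\to(\bar z,\bar x)$.

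A set $\Omega$ is *sequentially normally compact* (SNC) at $\bar x$ if every weak$^*$ null sequence of the second kind is norm null. A moving set $\Omega(\cdot)$ is *imagely SNC* (ISNC) at $(\bar z,\bar x)$ if the same holds for sequences of the third kind. A mapping is SNC when its graph is. The *coderivative* of $F\colon W\rightrightarrows V$ is

$$D^*F(\bar w,\bar v)(v^*):=\{w^*\mid (w^*,-v^*)\in N((\bar w,\bar v);\operatorname{gph}F)\},$$

with $\bar v$ omitted for single-valued $F$.

A mapping $F\colon W\to V$ is *strictly Lipschitzian* at $\bar w$ if it is Lipschitz near $\bar w$ and, for every $u$ in some neighborhood of $0$, the quotients $(F(w_k+t_ku)-F(w_k))/t_k$ have a norm convergent subsequence whenever $w_k\to\bar w$ and $t_k\downarrow0$. A pair of such mappings is again strictly Lipschitzian.

Two facts are immediate from the definitions. First, the components of a Fréchet subgradient of $(u_i)\mapsto\sum\varphi_i(u_i)$ are Fréchet subgradients of the $\varphi_i$. In particular, Fréchet normals to a product split into normals to the factors. Second, if $F$ is $\ell$-Lipschitz near $w$, then

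$$(w^*,-v^*)\in\widehat N((w,F(w));\operatorname{gph}F)\iff w^*\in\widehat\partial\langle v^*,F\rangle(w)\ \Longrightarrow\ \|w^*\|\le\ell\|v^*\|.\tag{2.1}$$

## 3 Convex Perturbations and Separation in Asplund Spaces

Let $E$ be Asplund, and let $\mathcal C$ be the set of convex functions $E\to\mathbb R$ that are bounded on bounded sets. We give $\mathcal C$ the topology of uniform convergence on bounded sets, which is completely metrizable. Each member of $\mathcal C$ is Lipschitz on bounded sets. It also has a *tangent* at every point, meaning a continuous affine minorant that agrees with it at that point.

The next lemma follows the Baire category scheme of Deville, Godefroy and Zizler [6]. Their principle requires a smooth bump function, whereas we ask for differentiability only at the minimizer. Playing minimality against a small set of slopes is an idea familiar from the theory of minimal usco maps [15, Chapter 7].

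**Lemma 3.1 (convex perturbations differentiable at the minimizer).** *Let $\varphi\colon E\to(-\infty,\infty]$ be l.s.c. and bounded below, with nonempty bounded domain. Then, for a dense set of $h\in\mathcal C$, the function $\varphi+h$ attains its minimum at a point where $h$ is Fréchet differentiable.*

**Proof.** Let $\mathcal O_n$ consist of those $h\in\mathcal C$ for which there are $x\in E$, $x^*\in E^*$, and $r\in(0,1/n)$ with

$$(\varphi+h)(x)<\inf_{\|v\|\ge r}(\varphi+h)(x+v),\qquad \sup_{\|v\|\le2r}\big|h(x+v)-h(x)-\langle x^*,v\rangle\big|<\frac rn.\tag{3.1}$$

This set is open because $\operatorname{dom}\varphi$ is bounded. By Baire's theorem, it suffices to prove the following two claims.

*Each $\mathcal O_n$ is dense.* Fix $g\in\mathcal C$ and $0<\varepsilon<1/(8n)$, and put $m:=\inf(\varphi+g)\in\mathbb R$. Consider the convex functions $\mu$ satisfying

$$g-\varepsilon\le\mu\le g\quad\text{and}\quad\varphi+\mu\ge m .$$

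This subfamily of $\mathcal C$ contains $g$, and it contains the pointwise infimum of each of its nonempty chains. By Zorn's lemma it has a minimal element $\mu$.

The definition of $m$ gives $\mu\ne g-\varepsilon$. So the open set $\{\mu>g-\varepsilon\}$ is nonempty, and it contains a point $u$ at which $\mu$ has a Fréchet derivative $x^*$. Choose $t>0$ so small that

$$\alpha:=\mu(u)-\varepsilon t>g(u)-\varepsilon,\qquad \mu(u+v)\le\mu(u)+\langle x^*,v\rangle+\varepsilon t\quad(\|v\|\le t).$$

Now lower $\mu$ at $u$ by setting

$$\nu:=\sup\{a\mid a\text{ is continuous and affine},\ a\le\mu,\ a(u)\le\alpha\}.\tag{3.2}$$

Every tangent of $g-\varepsilon$ is admissible here, so $g-\varepsilon\le\nu\le\mu$. Since $\nu(u)\le\alpha<\mu(u)$, minimality forces $\inf(\varphi+\nu)<m$. Ekeland's principle gives a point $x$ that minimizes $\varphi+\nu+\varepsilon\|\cdot-x\|$ and satisfies

$$(\varphi+\nu)(x)<m\le(\varphi+\mu)(x).$$

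By continuity, $\nu<\mu$ on $B(x,2r)$ for some $r\in(0,1/n)$.

Let $a$ be a tangent of $\nu$ at a point $y\in B(x,2r)$, with slope $a^*$. We claim that $a(u)=\alpha$. Otherwise $a(u)<\alpha$. If $b$ is a tangent of $\mu$ at $y$ and $\lambda>0$ is small, then $(1-\lambda)a+\lambda b$ is admissible in (3.2) and exceeds $\nu$ at $y$, which is impossible. Consequently,

$$\langle a^*,v\rangle=a(u+v)-\alpha\le\mu(u+v)-\alpha\le\langle x^*,v\rangle+2\varepsilon t\quad(\|v\|\le t),$$

that is, $\|a^*-x^*\|\le2\varepsilon$. Applying this to tangents at $x$ and at $x+v$, we get

$$|\nu(x+v)-\nu(x)-\langle x^*,v\rangle|\le2\varepsilon\|v\|\quad(\|v\|\le2r).$$

Thus $h:=\nu+2\varepsilon\|\cdot-x\|$ satisfies (3.1): the first inequality holds with a gap of at least $\varepsilon r$, and the supremum is at most $8\varepsilon r<r/n$. Moreover, $|h-g|\le\varepsilon+2\varepsilon\|\cdot-x\|$ with $x$ in the bounded set $\operatorname{dom}\varphi$. Hence $h\to g$ in $\mathcal C$ as $\varepsilon\downarrow0$.

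*Each $h\in\bigcap_n\mathcal O_n$ has the required property.* Take $x_n,x_n^*,r_n$ as in (3.1). By the first inequality, a minimizing sequence of $\varphi+h$ eventually lies in each $B(x_n,r_n)$. It is therefore Cauchy, and its limit $\hat x$ is a minimizer lying in all these balls. The second inequality gives

$$h(\hat x+v)+h(\hat x-v)-2h(\hat x)\le4\|v\|/n$$

for $\|v\|=r_n$, and hence for $\|v\|\le r_n$ by convexity. If $\xi$ is the slope of a tangent of $h$ at $\hat x$, it follows that

$$0\le h(\hat x+v)-h(\hat x)-\langle\xi,v\rangle\le4\|v\|/n\quad(\|v\|\le r_n).$$

Since $n$ is arbitrary, $h$ is Fréchet differentiable at $\hat x$. △

The classical Fermat rule now yields a form of Fabian's theorem [9].

**Lemma 3.2 (approximate Fermat rule).** *Let $\varphi\colon E\to(-\infty,\infty]$ be finite at $\bar x$ and l.s.c. near it, let $g\in\mathcal C$, and let $\bar x$ be a local minimizer of $\varphi+g$. Then for every $\eta>0$ there are $x\in B(\bar x,\eta)$ and $x^*\in\widehat\partial\varphi(x)$ such that*

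$$-\langle x^*,v\rangle\le g(\bar x+v)-g(\bar x)+\eta\quad\text{for all } v\in\mathbb B.$$

**Proof.** Redefine $\varphi$ as $\infty$ outside a small ball $B(\bar x,\rho)$, $\rho\le1$, so that the minimum is global and Lemma 3.1 applies. For $0<\varepsilon<\rho/2$, take $h$ from that lemma within $\varepsilon^2$ of $g+\varepsilon\|\cdot-\bar x\|$ on $B(\bar x,2)$, and let $x$ be the corresponding minimizer.

The inequalities $(\varphi+h)(x)\le(\varphi+h)(\bar x)$ and $(\varphi+g)(\bar x)\le(\varphi+g)(x)$ give $\|x-\bar x\|\le2\varepsilon<\rho$. Hence $x^*:=-\nabla h(x)$ is a Fréchet subgradient of the original $\varphi$ at $x$. By convexity, $-\langle x^*,v\rangle\le h(x+v)-h(x)$. As $\varepsilon\downarrow0$, the right side tends to $g(\bar x+v)-g(\bar x)$ uniformly on $\mathbb B$. △

Next we separate disjoint sets. The statement is a two-set case of those in [2, 14], and applying Ekeland's principle to the distance is the usual first step toward it.

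**Lemma 3.3 (separation of nearby disjoint sets).** *Let $U\subset E$ be a closed ball of positive radius centered at $e\in\Omega$, and let $\operatorname{dist}(e;A_k)\to0$. Suppose that $A_k\cap U$ and $\Omega\cap U$ are closed and disjoint for each $k$. Then there are sequences $a_k\to e$, $b_k\to e$, $a_k^*$, and $b_k^*$, defined for large $k$, with*

$$a_k^*\in\widehat N(a_k;A_k),\quad b_k^*\in\widehat N(b_k;\Omega),\quad\|a_k^*\|=1,\quad\|a_k^*+b_k^*\|\to0.\tag{3.3}$$

**Proof.** Pick $e_k\in A_k$ with $e_k\to e$. Fix a large $k$ and put $\varepsilon:=\|e_k-e\|^{1/2}\in(0,1/4)$. Let $\varphi$ be the indicator function of $(A_k\cap U)\times(\Omega\cap U)$. Apply Ekeland's principle to $\varphi(a,b)+\|a-b\|$, starting at $(e_k,e)$. It gives a point $(\hat a,\hat b)$ within $\varepsilon$ of $(e_k,e)$ that minimizes $\varphi+g$, where

$$g(a,b):=\|a-b\|+\varepsilon\|(a,b)-(\hat a,\hat b)\|.$$

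The vector $d:=\hat a-\hat b$ satisfies $\|d\|\le\varepsilon^2$, and $d\neq0$ by disjointness.

Lemma 3.2 with $\eta=\varepsilon\|d\|$ provides $(a_k,b_k)$ within $2\varepsilon$ of $(e_k,e)$ and $(a_k^*,b_k^*)\in\widehat\partial\varphi(a_k,b_k)$ such that

$$-\langle a_k^*,u\rangle-\langle b_k^*,v\rangle\le\|d+u-v\|-\|d\|+\varepsilon\|(u,v)\|+\varepsilon\|d\|\quad(u,v\in\mathbb B).$$

Taking $u=v$ gives $\|a_k^*+b_k^*\|\le2\varepsilon$. Taking $(u,v)=(-d,0)$ gives $\|a_k^*\|\ge1-2\varepsilon>1/2$. For large $k$ the points $a_k,b_k$ are interior to $U$, so $a_k^*,b_k^*$ are Fréchet normals to $A_k$ and $\Omega$. Dividing both by $\|a_k^*\|$ yields (3.3). △

The last lemma is needed only for strictly Lipschitzian data. It combines the scalarization formula and a sum rule of Mordukhovich and Shao [13]; see also [10, Theorem 3.28]. We derive it from Lemma 3.2 by the standard decoupling of variables.

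**Lemma 3.4 (scalarization).** *Let $F\colon W\to V$ be a mapping between Asplund spaces that is strictly Lipschitzian at $\bar w$. Then for all $v_1^*,v_2^*\in V^*$,*

$$D^*F(\bar w)(v_1^*+v_2^*)\subset\partial\langle v_1^*,F\rangle(\bar w)+\partial\langle v_2^*,F\rangle(\bar w).\tag{3.4}$$

*Moreover, $D^*F(\bar w)(v^*)=\partial\langle v^*,F\rangle(\bar w)$ for all $v^*\in V^*$.*

**Proof.** Let $w^*$ belong to the left side of (3.4). By (2.1), there are $w_k\to\bar w$, $w_k^*\xrightarrow{w^*}w^*$, and $e_k^*\xrightarrow{w^*}0$ with $w_k^*\in\widehat\partial\langle e_k^*+v_1^*+v_2^*,F\rangle(w_k)$. The sequence $e_k^*$ is bounded, so the functions $\langle e_k^*,F\rangle$ and $\langle v_i^*,F\rangle$ have a common Lipschitz constant $L$ near $\bar w$. For large $k$, the point $(w_k,w_k,w_k)$ is therefore a local minimizer of $\varphi+g$, where

$$\begin{aligned}\varphi(u_0,u_1,u_2)&:=\langle e_k^*,F(u_0)\rangle+\langle v_1^*,F(u_1)\rangle+\langle v_2^*,F(u_2)\rangle,\\ g(u_0,u_1,u_2)&:=L\|u_1-u_0\|+L\|u_2-u_0\|+k^{-1}\|u_0-w_k\|-\langle w_k^*,u_0\rangle .\end{aligned}$$

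Apply Lemma 3.2 with $\eta=1/k$ and test on vectors $(u,u,u)$. We obtain Fréchet subgradients $u_{ik}^*$ of the three summands of $\varphi$, at points $u_{ik}\to\bar w$, with

$$\|w_k^*-u_{0k}^*-u_{1k}^*-u_{2k}^*\|\le2/k.$$

Since $\|u_{ik}^*\|\le L$, we may assume $u_{ik}^*\xrightarrow{w^*}u_i^*$. Then $w^*=u_0^*+u_1^*+u_2^*$, and $u_i^*\in\partial\langle v_i^*,F\rangle(\bar w)$ for $i=1,2$.

To see that $u_0^*=0$, fix a small $u\in W$ and choose $t_k\downarrow0$ with

$$\langle u_{0k}^*,u\rangle\le\Big\langle e_k^*,\frac{F(u_{0k}+t_ku)-F(u_{0k})}{t_k}\Big\rangle+\frac1k .$$

Along a subsequence the quotients converge in norm, so the right side tends to $0$. Thus $\langle u_0^*,u\rangle\le0$ for all small $u$, which proves (3.4).

In the final equality, "$\subset$" is the case $v_2^*=0$, and "$\supset$" follows from (2.1). △

## 4 Necessary Conditions for Multiobjective Problems and MOPECs

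Given a relation $\prec$ on $Z$, write $\mathcal L(z):=\{u\in Z\mid u\prec z\}$.

**Definition 4.1 (preferences).** The relation $\prec$ is a *preference* around $\bar z$ if, for all $u,v,z$ in some neighborhood of $\bar z$:

(a) $z\not\prec z$;

(b) $z\in\operatorname{cl}\mathcal L(z)$;

(c) $v\in\operatorname{cl}\mathcal L(u)$ and $u\prec z$ imply $v\prec z$ (almost transitivity).

This is the notion of [10, 14] and the one used in the proof of [11, Theorem 3.2]. In the report version of [11], the closure in (c) is missing from the printed definition. It must be restored, since the theorem is false without it. Indeed, on $Z=\mathbb R$ let $u\prec z$ mean that $z-u=s+n\sqrt2$ with $s$ rational and $n$ a positive integer. This relation is transitive and satisfies (a) and (b), but $\operatorname{cl}\mathcal L(z)=\mathbb R$ for all $z$. Hence $N_+(0;\operatorname{cl}\mathcal L(0))=\{0\}$, and the unconstrained problem with $f\equiv0$ has no nonzero multiplier.

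Put $W:=X\times Y$ and $w:=(x,y)$. A point $\bar w=(\bar x,\bar y)\in\operatorname{gph}S$ is a *local optimal solution* to (1.1) if no $w\in\operatorname{gph}S$ near $\bar w$ satisfies $f(w)\prec f(\bar w)$. The following is [11, Theorem 3.2].

**Theorem 4.2 (qualified necessary conditions under abstract constraints).** *Let $X,Y,Z$ be Asplund, let $\bar w$ be a local optimal solution to (1.1), and let $\prec$ be a preference around $\bar z:=f(\bar w)$. Suppose that $f$ is continuous around $\bar w$, that $\operatorname{gph}S$ is closed around $\bar w$, and that*

$$\big[(x^*,y^*)\in D^*f(\bar w)(0),\ -x^*\in D^*S(\bar x,\bar y)(y^*)\big]\Longrightarrow x^*=0,\ y^*=0.\tag{4.1}$$

*Suppose also that either $f$ is SNC at $\bar w$, or $S$ is SNC at $\bar w$ and $\operatorname{cl}\mathcal L$ is ISNC at $(\bar z,\bar z)$. Then there is $z^*\ne0$ such that*

$$0\in D^*f(\bar w)(z^*)+N(\bar w;\operatorname{gph}S),\qquad z^*\in N_+(\bar z;\operatorname{cl}\mathcal L(\bar z)).\tag{4.2}$$

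*If $f$ is strictly Lipschitzian at $\bar w$, then (4.1) holds automatically and the first inclusion in (4.2) is equivalent to*

$$0\in\partial\langle z^*,f\rangle(\bar w)+N(\bar w;\operatorname{gph}S).$$

**Proof.** By (b), choose $z_k\prec\bar z$ with $z_k\to\bar z$ and $z_k\in\Lambda_k:=\operatorname{cl}\mathcal L(z_k)$. Property (c), continuity, and optimality give a neighborhood $O$ of $\bar w$ such that

$$f(w)\notin\Lambda_k\quad\text{for all } w\in O\cap\operatorname{gph}S\text{ and all large }k.\tag{4.3}$$

So Lemma 3.3 applies at $e=(\bar w,\bar z)$ to $A_k:=\operatorname{gph}S\times\Lambda_k$ and $\Omega:=\operatorname{gph}f$. Along a subsequence,

$$a_k^*=(w_k^*,z_k^*)\xrightarrow{w^*}(w^*,z^*),\qquad b_k^*\xrightarrow{w^*}(-w^*,-z^*).$$

Here $w_k^*$ and $z_k^*$ are Fréchet normals to $\operatorname{gph}S$ and $\Lambda_k$ at points tending to $\bar w$ and $\bar z$. Hence

$$w^*\in N(\bar w;\operatorname{gph}S),\qquad z^*\in N_+(\bar z;\operatorname{cl}\mathcal L(\bar z)),\qquad-w^*\in D^*f(\bar w)(z^*),$$

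which gives (4.2).

Suppose that $z^*=0$. Then (4.1), applied to $(x^*,y^*)=-w^*$, gives $w^*=0$, so both $a_k^*$ and $b_k^*$ are weak$^*$ null. The first compactness alternative yields $\|b_k^*\|\to0$, and the second yields $\|a_k^*\|\to0$. Either conclusion contradicts (3.3).

Finally, if $f$ is strictly Lipschitzian, Lemma 3.4 gives $D^*f(\bar w)(z^*)=\partial\langle z^*,f\rangle(\bar w)$ and, in particular, $D^*f(\bar w)(0)=\{0\}$. This proves the remaining assertions. △

For equilibrium constraints we separate the graph of $(f,-q)$ instead of the graph of $f$. This proves [11, Theorem 3.4] without computing normals to the solution map.

**Theorem 4.3 (qualified necessary conditions for MOPECs).** *Let $X,Y,Z,P$ be Asplund, and let $\bar w$ be a local optimal solution to (1.1), (1.2), where $q\colon W\to P$, $Q\colon W\rightrightarrows P$, and $\prec$ is a preference around $\bar z:=f(\bar w)$. Put $\bar p:=-q(\bar w)$. Suppose that $f$ and $q$ are strictly Lipschitzian at $\bar w$, that $\operatorname{gph}Q$ is closed around $(\bar w,\bar p)$, that $\operatorname{cl}\mathcal L$ is ISNC at $(\bar z,\bar z)$, and that either $\dim P<\infty$ or $Q$ is SNC at $(\bar w,\bar p)$. Impose the Fredholm qualification condition*

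$$0\in\partial\langle p^*,q\rangle(\bar w)+D^*Q(\bar w,\bar p)(p^*)\Longrightarrow p^*=0.\tag{4.4}$$

*Then there are $z^*\in N_+(\bar z;\operatorname{cl}\mathcal L(\bar z))\setminus\{0\}$ and $p^*\in P^*$ such that*

$$0\in\partial\langle z^*,f\rangle(\bar w)+\partial\langle p^*,q\rangle(\bar w)+D^*Q(\bar w,\bar p)(p^*).\tag{4.5}$$

**Proof.** Take $\Lambda_k$ as in the preceding proof and put $F:=(f,-q)$. By (4.3), Lemma 3.3 applies at $e=(\bar w,\bar z,\bar p)$ to

$$A_k:=\{(w,z,p)\mid(w,p)\in\operatorname{gph}Q,\ z\in\Lambda_k\},\qquad\Omega:=\operatorname{gph}F.$$

Along a subsequence, $a_k^*=(w_k^*,z_k^*,-p_k^*)\xrightarrow{w^*}(w^*,z^*,-p^*)$. Here $(w_k^*,-p_k^*)$ and $z_k^*$ are Fréchet normals to $\operatorname{gph}Q$ and $\Lambda_k$. Thus $w^*\in D^*Q(\bar w,\bar p)(p^*)$ and $z^*\in N_+(\bar z;\operatorname{cl}\mathcal L(\bar z))$. Passing to the limit in $b_k^*$ and applying (3.4) to $(z^*,0)+(0,-p^*)$, we get

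$$-w^*\in D^*F(\bar w)(z^*,-p^*)\subset\partial\langle z^*,f\rangle(\bar w)+\partial\langle p^*,q\rangle(\bar w).\tag{4.6}$$

This proves (4.5).

Suppose that $z^*=0$. Then $p^*=0$ by (4.4), and $w^*=0$ by (4.6). The ISNC property gives $\|z_k^*\|\to0$, and either assumption on $P$ or $Q$ gives $\|p_k^*\|\to0$. By (3.3), the $(Z\times P)^*$-component of $b_k^*$ then tends to $0$ in norm. Since $F$ is Lipschitz near $\bar w$, estimate (2.1) yields $\|b_k^*\|\to0$, which contradicts (3.3). △
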